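# A Sharp Dissimilarity Threshold for Worst-Case Learnable Aggregation in Federated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated multi-agent reinforcement learning with learnable aggregation lets a server select and reweight its $n$ agents in every round. Its analysis treats the losses as smooth nonconvex functions whose gradient dissimilarity, under every weighting, is bounded by a multiplicative constant $\beta^2>1$ and an additive constant $\kappa^2$. Fixed positive weights are known to converge for every $\beta$, up to an error proportional to $\kappa^2$. We show that changing weights need not converge, and we locate the transition exactly. Let the weights sum to one and be at most $1/m$, as when $m<n$ selected agents are averaged. If $\beta^2<2n/(n-m)$, then every rule that chooses its weights before the round's noise converges, for small steps, up to an error floor. We determine the worst-case floor, including its constant. If $\beta^2>2n/(n-m)$, a block round-robin selection can keep the gradient away from zero forever, even with $\kappa=0$ and a common minimizer. At the threshold, for $\kappa=0$, bounded losses, exact gradients, one local step and the best constant step size in $(0,1/L]$, the worst-case squared gradient norm is $\Theta(K^{-1/3})$ for the best of $K$ iterates and $\Theta(1/\log K)$ on average.

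**Keywords:** Federated learning · Learnable aggregation · Lower bounds.

## 1 Introduction

Federated multi-agent reinforcement learning (MARL) saves communication by letting agents train locally and merging their updates periodically. In the FMRL-LA framework of Zhang et al. [15], learned critics also decide which agents upload and how much each upload counts. The aggregation weights therefore change from round to round.

The analysis in [15] uses nothing about how the critics are trained, so it is a worst-case statement over weight sequences. It controls heterogeneity through a condition adapted from FedNova [12]:

$$\sum_i w_i\|\nabla F_i(\theta)\|^2\le\beta^2\Big\|\sum_i w_i\nabla F_i(\theta)\Big\|^2+\kappa^2\quad\text{for all probability vectors }w. \tag{1}$$

With fixed weights, the method descends the surrogate loss $\sum_iw_iF_i$, and $\beta$ affects only constants [12]. With changing weights, no such surrogate need exist. How strong can a guarantee be if it must hold whatever weights are learned?

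We answer this for smooth losses satisfying (1) and normalized weights capped at $1/m$. Write $q=n/(n-m)$. Existing biased-gradient theory [1] gives convergence for $\beta^2<q$. The true threshold is $2q$.

- **Below the threshold**, we find the exact worst-case error floor for small steps and weights chosen before each round's noise (Theorems 1 and 2).
- **Above the threshold**, we construct a two-dimensional instance with $\kappa=0$ on which a block round-robin selection never approaches stationarity (Theorem 3). For $m\le n/3$, it also satisfies the stronger variant of (1) used in [15].
- **Near the threshold**, we determine the optimal best-iterate rate up to constants depending on $n,m$. At the threshold we also determine the averaged rate (Theorem 4). These results assume $\kappa=0$, bounded losses, exact gradients and one local step.

## 2 Preliminary

**Federated MARL** As in the analysis of [15], agent $i$ has a loss $F_i$, its negative return as a function of the policy parameters $\theta$. The global loss is $F=\frac1n\sum_iF_i$. In round $k$, each agent takes $\tau$ steps with stochastic gradients $\hat g_i$, and the server aggregates:

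$$\theta_i^{k,0}=\theta^k,\qquad \theta_i^{k,j+1}=\theta_i^{k,j}-\eta\,\hat g_i(\theta_i^{k,j}),\qquad \theta^{k+1}=\sum_iw_i^k\theta_i^{k,\tau}. \tag{2}$$

This is update (5) of [15] with normalized weights and a common number of local steps. The error measure used there is

$$\mathcal E_K=\mathbb E\Big[\frac1K\sum_{k=0}^{K-1}\|\nabla F(\theta^k)\|^2\Big].$$

**Learnable Aggregation** Fix integers $1\le m<n$. The server may use any weights in

$$\mathcal W_m=\Big\{w:\ 0\le w_i\le\tfrac1m,\ \textstyle\sum_iw_i=1\Big\}.$$

This set contains the uniform average of any $m$ or more agents, and $\mathcal W_1$ contains all probability vectors. Throughout,

$$q=\frac n{n-m},\qquad \delta=\frac{\beta^2}{2q}-1.$$

The letters $c,C$ denote positive constants that may change between lines. They, and the constants in $\asymp$, depend only on $n,m$ unless stated otherwise.

## 3 Hard Instances for Learnable Aggregation

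All our lower bounds use one construction in the plane, with $\theta=(x,z)$. We describe it here and verify it in Appendix A.1.

**Server Side** Fix a phase length $T$, and let $S_j=\{j+1,\dots,j+m\}$ modulo $n$. When $x\in[jT,(j+1)T)$, the server averages the agents of $S_j$. We call this the *round-robin rule*. Let $\iota_i(x)=0$ if agent $i$ is selected at $x$, and $\iota_i(x)=1$ otherwise. Every agent is idle in a fraction $1/q$ of the phases.

**Client Side** For $\beta^2\ge2$, consider the segment

$$p(u)=\Big(u-1,\ u\sqrt{3-4/\beta^2}\Big),\qquad 0\le u\le\beta^2/2. \tag{3}$$

Any gradients on this segment satisfy (1) with $\kappa=0$. On the $x$-axis, give selected agents the gradient $p(0)=(-1,0)$ and idle agents the gradient $p(u)$. The model then moves right along the axis, and each loss has average slope $u/q-1$.

When $u=q$, an agent loses while idle exactly what it gained while selected. The segment contains $p(q)$ precisely when $\beta^2\ge2q$. Smoothness also requires a gradual handover between phases, and the cost of these handovers produces the slow rates at the threshold.

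**Instance Design** Given desired gradients $p_i(x)=(a_i(x),b_i(x))$ on the axis, define

$$F_i(x,z)=\zeta(z)\Big[\int_0^xa_i+\frac12\int_{x-z}^{x+z}b_i\Big]+M\int_0^z\chi. \tag{4}$$

Here $\zeta:\mathbb R\to[0,1]$ is a fixed smooth function that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$, and $\chi(z)=\max\{0,\min\{|z|,4-|z|\}\}$. The last term is common to all agents, and its gradient vanishes on the axis. For large $M$, it makes (1) hold on the whole plane with the same $\beta$ and $\kappa$.

## 4 Convergence Analysis

**Assumption 1** *(Smoothness) Each $\nabla F_i$ is $L$-Lipschitz, and $F$ is bounded below.*

**Assumption 2** *(Gradient noise) Given the past, $\hat g_i(\theta)$ has mean $\nabla F_i(\theta)$ and variance at most $\mu\|\nabla F_i(\theta)\|^2+\sigma^2$.*

**Assumption 3** *(Dissimilarity under every weighting) There are $\beta>1$ and $\kappa\ge0$ such that (1) holds at every $\theta$.*

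Assumption 4 of [15] bounds the left side of (1) by $\beta^2\|\nabla F\|^2+\kappa^2$ as well. This adds the requirement

$$\|\nabla F_i(\theta)\|^2\le\beta^2\|\nabla F(\theta)\|^2+\kappa^2\quad\text{for all }i,\theta. \tag{5}$$

We read that assumption as holding, with the same constants, for all weights of sum one. If it were imposed on weights of arbitrarily small sum, then $\kappa=0$ would force every gradient to vanish.

The error floor is expressed through two quadratics:

$$P(u)=1+(q-2)u-\beta^2(1-u)^2,\qquad Q(u)=qu-\beta^2u^2,$$

$$\Gamma=\max\{Q(u):P(u)\ge0\}.$$

Appendix A.1 shows that $\Gamma>0$ for $\beta^2<2q$ and $\Gamma=0$ for $\beta^2=2q$. The four theorems below are proved in Appendix A.2.

**Theorem 1.** *Let Assumptions 1–3 hold with $\beta^2<2q$. There is $C=C(n,m,\beta,\mu)$ such that, if $L\eta\tau\le1/C$ and each $w^k\in\mathcal W_m$ is chosen before the noise of round $k$, then*

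$$\mathcal E_K\le\frac{\kappa^2}\Gamma+C\Big(\frac{F(\theta^0)-\inf F}{\eta\tau K}+L\eta\tau\kappa^2+L\eta\sigma^2\Big).$$

*If the weights may depend on that noise and also $\tau\ge C$, the bound holds with the extra term $C(\kappa^2+\sigma^2)/\sqrt\tau$.*

**Theorem 2.** *Let $1<\beta^2\le2q$, and let $Y>0$ satisfy $\Gamma Y<\kappa^2$. There are bounded losses on $\mathbb R^2$, satisfying Assumption 3 and Assumption 1 for some $L$, on which the round-robin rule with exact gradients and $\theta^0=0$ gives*

$$\liminf_{\eta\tau\to0}\ \liminf_{K\to\infty}\ \mathcal E_K\ge Y.$$

For the remaining results, let $\mathcal F(\beta,L,\Delta)$ be the class of instances that satisfy Assumptions 1 and 3 with $\kappa=0$ and have $\sup F_i-\inf F_i\le\Delta$ for all $i$. The last condition corresponds to bounded returns.

**Theorem 3.** *Let $\beta^2>2q$ and $L,\Delta>0$. There is an instance in $\mathcal F(\beta,L,\Delta)$ on $\mathbb R^2$, with a common global minimizer, such that the round-robin rule with exact gradients and $\theta^0=0$ satisfies*

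$$\|\nabla F(\theta^k)\|^2\ge c\min\{\delta,1\}L\Delta$$

*for all $k$ and all $\eta,\tau$ with $L\eta\tau\le1$. If $m\le n/3$, the instance can be chosen to satisfy (5) too.*

**Theorem 4.** *Let $2\le\beta^2\le4q$, $K\ge2$ and $\tau=1$, with exact gradients. Take suprema over $\mathcal F(\beta,L,\Delta)$, initial points and weight sequences in $\mathcal W_m$.*

*(a) Over step-size schedules $(\eta_k)$ fixed in advance,*

$$\inf_{(\eta_k)}\ \sup\ \min_{k<K}\|\nabla F(\theta^k)\|^2\asymp L\Delta\cdot\begin{cases}\min\{K^{-1/3},(\delta^2K)^{-1}\},&\delta<0,\\ K^{-1/3}+\delta,&\delta\ge0.\end{cases}$$

*A constant step size of at most $1/L$ attains this order.*

*(b) If $\beta^2=2q$, then over constant step sizes,*

$$\inf_{0<\eta\le1/L}\ \sup\ \mathcal E_K\asymp\frac{L\Delta}{\log K}.$$

**Discussion** Theorems 1 and 2 identify the worst-case floor as exactly $\kappa^2/\Gamma$. In terms of communication, a server can drop a fraction $(n-m)/n$ of the uploads by an arbitrary rule if that fraction is below $2/\beta^2$. If the fraction is larger, some rule fails.

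For $\sigma=\kappa=0$, the bound displayed in Theorem 2 of [15] tends to zero as $K\to\infty$. Its step-size condition implies $L\eta\tau<1$, so Theorem 3 is a counterexample under the reading above. The version in the appendix of [15] has an additional trajectory-dependent term $\bar A$. Our results show that such a term is unnecessary below the threshold. Above it, for $m\le n/3$, no valid bound can vanish for all weight sequences.

**Special Cases** For unrestricted weights and $n\ge3$, the threshold is $\beta^2=2n/(n-1)$, with or without (5). When $\beta^2\le q$, the identity $P(u)-Q(u)=(\beta^2-1)(2u-1)$ shows that the maximizer of $Q$ is feasible. The floor is then $4\beta^2(1-m/n)^2\kappa^2$.

**Comparison with Earlier Bounds** For fixed positive weights, FedNova [12, Theorem 2] bounds the non-vanishing error by $2\chi^2\kappa^2$ for every $\beta$, where $\chi^2=\sum_i(1/n-w_i)^2/w_i$. The failure in Theorem 3 is therefore caused by the changes of weights.

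For changing weights, Cauchy–Schwarz gives

$$\Big\|\sum_iw_i\nabla F_i-\nabla F\Big\|^2\le\frac{n-m}m\big((\beta^2-1)\|\nabla F\|^2+\kappa^2\big).$$

Biased-gradient theory [1] needs the coefficient of $\|\nabla F\|^2$ to be below one, that is, $\beta^2<q$. This argument uses (1) only at uniform weights. We double the range by applying (1) halfway between the uniform weights and the server's weights.

## 5 Related Work

**Client Selection** Cho et al. [5] bound the bias of loss-based selection for strongly convex losses. Wang and Ji [13] treat arbitrary participation through its imbalance over time windows. Eichner et al. [7] show that block-cyclic sampling can harm SGD. Charles and Rush [4] obtain closed trajectories of FedAvg through long local training. Our example persists with one local step and arbitrarily small step sizes. The fact that switching between stable systems can destroy stability is classical [10]. What we add is the exact threshold under (1) and the rates around it.

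**Lower Bounds under Dissimilarity** FedNova [12] proves a lower bound of order $\chi^2\kappa^2$ for fixed weights. Allouah et al. [2] prove a breakdown point and an error lower bound for Byzantine clients under the uniform-weight dissimilarity condition of [9]; see [8, 11] for recent developments. Their obstruction is that honest clients cannot be identified, whereas all our agents are honest. Our use of a function tailored to known iterates follows [3, 6], and (4) is an explicit Whitney-type extension [14], modified to preserve (1).

## 6 Conclusion

Under (1), guarantees that hold for all weights in $\mathcal W_m$ end at $\beta^2=2n/(n-m)$. We determined the error floor below this threshold and, in the noiseless one-step setting with bounded losses and $\kappa=0$, the rates around it.

These are worst-case results in the optimization model of [15]. They do not show that trained critics produce the round-robin schedule, but any guarantee beyond the threshold must use more about the critics or the losses. With the extra condition (5), our upper bounds still hold. In that case we have proved sharpness only for the threshold itself, and only for $m\le n/3$.

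## A Appendix

### A.1 Proof Preliminaries

At a given point, write

$$g_i=\nabla F_i,\quad \bar g=\nabla F,\quad G=\|\bar g\|,\quad g_w=\sum_iw_ig_i,\quad V_w=\sum_iw_i\|g_i-g_w\|^2.$$

Then (1) reads $V_w\le(\beta^2-1)\|g_w\|^2+\kappa^2$. In round $k$, let $G_k=\|\nabla F(\theta^k)\|$ and $s_k=\langle g_{w^k},\bar g\rangle$, evaluated at $\theta^k$.

We first record some facts about $\Gamma$. The concave quadratics $Q$ and $P$ peak at $u_Q=q/(2\beta^2)$ and $u_P=u_Q+1-\beta^{-2}>u_Q$, and $P(1)=q-1>0$. Hence $\Gamma=Q(u_*)$, where $u_*$ is the larger of $u_Q$ and the smaller root of $P$. In particular,

$$0<u_*<q,\qquad P(u_*)\ge0,\qquad P'(u_*)>0\ge Q'(u_*),\qquad Q'(u_*)P(u_*)=0. \tag{6}$$

Also $P(\frac12)=Q(\frac12)=-q\delta/2$, so $\Gamma>0$ when $\delta<0$. When $\delta=0$, we have $u_Q=\frac14$ and $P'(\frac12)=3q-2>0$, so $u_*=\frac12$ and $\Gamma=0$.

**Lemma 1.** *Under Assumption 3, let $w\in\mathcal W_m$, $w'=(\mathbf 1-mw)/(n-m)$ and $u\in[0,q]$. With $R=P+Q+\beta^2-1$,*

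$$P(u)\|g_w\|^2+Q(u)G^2+\Big(1-\frac uq\Big)V_w+\frac uqV_{w'}\le\kappa^2+R(u)\langle g_w,\bar g\rangle.$$

*Proof.* The vector $w'$ is a probability vector, and $g_{w'}-g_w=q(\bar g-g_w)$. The mixture $\nu=(1-u/q)w+(u/q)w'$ therefore has $g_\nu=(1-u)g_w+u\bar g$. By the law of total variance,

$$V_\nu=\Big(1-\frac uq\Big)V_w+\frac uqV_{w'}+u(q-u)\|\bar g-g_w\|^2.$$

Substitute into $V_\nu\le(\beta^2-1)\|g_\nu\|^2+\kappa^2$ and expand the squares. ∎

Next, put $\rho^2=1-\beta^{-2}$ and $r(v)=(\rho^2\|v\|^2+\kappa^2)^{1/2}$. The condition $\|g-v\|\le r(v)$ is equivalent to

$$D_v(g):=\|g\|^2-2\langle v,g\rangle+\|v\|^2/\beta^2\le\kappa^2.$$

If all $g_i$ satisfy this for one $v$, then (1) holds at that point. Indeed, average with weights $w$ and use $2\langle v,g_w\rangle-\|v\|^2/\beta^2\le\beta^2\|g_w\|^2$.

**Lemma 2.** *Let $B\ge1$. Let $p_i=(a_i,b_i):\mathbb R\to\mathbb R^2$ be $B$-Lipschitz, with $\|p_i(x)\|\le B$ and $|\int_0^xa_i|\le B$. Suppose that for each $x$ there is $v=(v_1,v_2)$ with $v_2>0$ and*

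$$\|p_i(x)-v\|\le r(v)\le Bv_2\quad\text{for all }i.$$

*There is an absolute constant $C_0$ such that, for $M\ge C_0B^2/\rho^2$, the functions (4) satisfy Assumption 3, have a common global minimizer, and obey $\nabla F_i(x,0)=p_i(x)$. Their ranges and gradient Lipschitz constants are $O(M)$.*

*Proof.* The bracket in (4) is at most $3B$ in absolute value for $|z|\le2$. Its gradient is

$$\Big(a_i(x)+\frac{b_i(x+z)-b_i(x-z)}2,\ \frac{b_i(x+z)+b_i(x-z)}2\Big).$$

The gradient of the first term of (4) is thus $C_0B$-Lipschitz, for some absolute $C_0\ge2$, and it equals $p_i(x)$ at $z=0$. The bounds on ranges and Lipschitz constants follow.

For $|z|\ge2$ all gradients coincide, so (1) holds. For $|z|\le2$, put $t=M|z|$ and $e_2=(0,1)$. Then

$$\|\nabla F_i(x,z)-p_i(x)-te_2\|\le C_0Bt/M. \tag{7}$$

Convexity of $r$ gives

$$r(v+te_2)\ge r(v)+\frac{t\rho^2v_2}{r(v)}\ge r(v)+\frac{t\rho^2}B.$$

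Hence every $\nabla F_i(x,z)$ is within $r(v+te_2)$ of $v+te_2$, which proves (1).

Finally, $F_i=-4M$ at $z=-4$. We have $F_i\ge-4M$ for $|z|\ge2$, and $F_i\ge-2M-3B\ge-4M$ for $|z|\le2$. ∎

**Lemma 3.** *Let $2\le\beta^2\le4q$. Let $\lambda,\phi$ be $T$-periodic, $2$-Lipschitz functions with*

$$0<\lambda\le1,\quad 0\le\phi\le(1+\delta)\lambda,\quad\phi(0)=0,\quad\int_0^T\lambda\le1,\quad\omega:=\frac1T\int_0^T(\lambda-\phi)\ge0.$$

*If $\omega=0$, let $Z=\mathbb R$. Otherwise, let $Z\subset\mathbb R$ be a nonempty finite set with $|Z|\omega^2\le1$. There are $C_1=C_1(n,m)\ge4$ and an instance in $\mathcal F(\beta,C_1,C_1)$ with a common global minimizer such that, for $x\in Z$,*

$$\|\nabla F(x,0)\|^2\ge\lambda(x)^2/2,\qquad \nabla F_i(x,0)=(-\lambda(x),0)\ \text{ whenever }\iota_i(x)\phi(x)=0.$$

*Proof.* Put $h(x)=\min\{\omega,\operatorname{dist}(x,Z)\}$. With $p$ from (3), define

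$$p_i=\lambda\,p(q\iota_i\phi/\lambda)+(h,h).$$

These functions are linear in $\lambda$, $\iota_i\phi$ and $h$. Since $\phi$ vanishes on $T\mathbb Z$, they are $C$-Lipschitz and bounded by $C$. Their first coordinates are

$$a_i=(-\lambda+q\iota_i\phi+\omega)-(\omega-h).$$

The first summand is $nT$-periodic, has mean zero, and has absolute integral at most $n(q+2)$ over a period. The function $\omega-h$ is nonnegative and has integral at most $1$. Thus $|\int_0^xa_i|\le C$.

For $v^0=\beta^2p(\frac12)$, expansion gives

$$D_{v^0}(p(u))=4\rho^2u(u-\beta^2/2).$$

Since $0\le q\phi/\lambda\le\beta^2/2$, every $p_i$ is within $\rho\lambda\|v^0\|$ of $v=\lambda v^0+(h,h)$. Because $\beta^2\ge2$, we have $v^0_2\ge|v^0_1|>0$. It follows that $\|v\|\ge\lambda\|v^0\|$ and $\|v\|\le\sqrt2\,v_2$. So Lemma 2 applies with $\kappa=0$, $\rho^2\ge\frac12$ and $B=C$.

On $Z$ we have $h=0$ and $\nabla F=\lambda p(\phi/\lambda)$. The claims follow from $p(0)=(-1,0)$ and $\|p(u)\|^2\ge(1-u)^2+u^2\ge\frac12$. ∎

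**Rescaling** Replacing each $F_i(\theta)$ of Lemma 3 by $(\Delta/C_1)F_i(\theta\sqrt{L/\Delta})$ gives an instance in $\mathcal F(\beta,L,\Delta)$. Squared gradient norms are multiplied by $L\Delta/C_1^2$. A step size $\eta$ on the new instance corresponds to $\eta'=L\eta/C_1$ on the old one.

The last lemma shows that, near the threshold, the server cannot spend long at large gradients without some rounds of real descent.

**Lemma 4.** *There are $\vartheta,\eta_0\in(0,\frac14)$, depending only on $n,m$, with the following property. In the setting of Theorem 4, suppose that $L=\Delta=1$, $\delta\le\vartheta$, $G_0>0$, and the step size is a constant $\eta\le\eta_0$. Call round $k$ productive if $s_k>\vartheta G_k^2$, and stalled otherwise. Then $|\log G_{k+1}-\log G_k|\le C\eta$. Moreover, every interval $I$ of rounds with $N_I$ productive rounds satisfies*

$$\eta\sum_{k\in I}G_k^2\le C(1+\eta N_I). \tag{8}$$

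*Proof.* Increasing $\beta$ preserves (1), so take $\beta^2=2q(1+\vartheta)$. Constants in Steps 1–3 do not depend on $\vartheta$.

*Step 1: all relevant norms are comparable.* Uniform weights in (1) give $\|g_i\|\le\beta\sqrt n\,G$. The weights $(1-t)w+t\mathbf 1/n$ give $tG^2\le\beta^2(\|g_w\|+tG)^2$. Taking $t=1/(4\beta^2)$ yields $\|g_w\|\ge G/(4\beta^2)$.

*Step 2: stalling nearly determines the weights.* At a point with $G>0$, let

$$\mathcal N=\{w\in\mathcal W_m:\langle g_w,\bar g\rangle\le2\vartheta G^2\}.$$

For $w\in\mathcal N$, Lemma 1 at $u=\frac12$ gives $V_w+V_{w'}\le C\vartheta G^2$. On the other hand,

$$\|g_{w'}-g_w\|=q\|\bar g-g_w\|\ge(1-2\vartheta)G\ge G/2.$$

Each $g_i$ is therefore at least $G/4$ from one of $g_w$ and $g_{w'}$, so $\min\{w_i,w_i'\}\le C\vartheta$. In other words, each $w_i$ is within $C\vartheta$ of $0$ or $1/m$.

For small $\vartheta$, this places $w$ within $\ell_1$-distance $C\vartheta$ of $\mathbf 1_S/m$ for a unique set $S$ of size $m$, which we call its label. These neighborhoods are separated and $\mathcal N$ is convex, so all of $\mathcal N$ has the same label. With $F_S=\frac1m\sum_{i\in S}F_i$, Step 1 gives

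$$\langle\nabla F_S,g_w\rangle\ge\|g_w\|^2-C\vartheta G^2\ge cG^2\qquad(w\in\mathcal N), \tag{9}$$

again for small $\vartheta$. Fix such a $\vartheta$.

*Step 3: the label changes slowly.* One round changes each $g_i$ by at most $\eta\|g_{w^k}\|\le C\eta G_k$. For small $\eta_0$, this proves the bound on $\log G_k$.

If $0\le\eta(k'-k)\le t_0\le1$, each $g_i$ therefore changes by at most $Ct_0G_k$ between rounds $k$ and $k'$. If round $k'$ is stalled, it follows that $\langle g_{w^{k'}},\bar g\rangle\le(\vartheta+Ct_0)G_k^2$ at the point $\theta^k$. Fix $t_0$ with $Ct_0\le\vartheta$. By Step 2, stalled rounds at most $t_0/\eta$ apart have the same label.

*Step 4: counting.* Take $\eta_0\le t_0/2$. Divide the stalled rounds of $I$ into maximal chains whose consecutive members are at most $t_0/\eta$ apart. Successive chains are separated by at least $t_0/(2\eta)$ productive rounds, so there are at most $1+C\eta N_I$ chains.

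Smoothness and the range bound give $\|g_i\|^2\le2$. Consider the rounds from the first to the last member of a chain with label $S$. By (9) and smoothness, each stalled round decreases $F_S$ by at least $c\eta G_k^2$, provided $\eta_0$ is small. Each productive round increases $F_S$ by at most $C\eta$. Since $F_S$ has range at most $1$, summing over chains bounds the stalled part of (8). The productive rounds add at most $2\eta N_I$. ∎

### A.2 Proof of Theorems

**Proof of Theorem 1.** Here constants may also depend on $\beta$ and $\mu$. Condition on the past at the start of round $k$. Put $\gamma=\eta\tau$ and $\Sigma=G_k^2+\kappa^2$. By (1), $\|g_i\|^2\le C\Sigma$.

Let $d_i=\max_{j\le\tau}(\mathbb E\|\theta_i^{k,j}-\theta^k\|^2)^{1/2}$. The exact local gradients have $L^2$ norm at most $H_i=\|g_i\|+Ld_i$. The noise terms are martingale differences, so

$$d_i\le\gamma H_i+\gamma(\sqrt\mu H_i+\sigma)/\sqrt\tau.$$

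If $L\gamma(1+\sqrt\mu)\le\frac12$, this gives $d_i^2\le C\gamma^2(\Sigma+\sigma^2/\tau)$.

Write $\theta^{k+1}=\theta^k-\gamma(g_{w^k}+e+\xi)$, where $e$ is the weighted average gradient drift and $\xi$ is the weighted average noise. Since all weights lie in $[0,1]$, however they are chosen,

$$\mathbb E\|e\|^2\le CL^2\gamma^2(\Sigma+\sigma^2/\tau),\qquad\mathbb E\|\xi\|^2\le C(\Sigma+\sigma^2)/\tau.$$

Smoothness of $F$ and Cauchy–Schwarz now give

$$\mathbb E s_k\le\frac{F(\theta^k)-\mathbb EF(\theta^{k+1})}\gamma+CL\gamma(\Sigma+\sigma^2/\tau)+|\mathbb E\langle\bar g,\xi\rangle|.$$

The last term is zero if the weights precede the noise. Otherwise it is at most $C(\Sigma+\sigma^2)/\sqrt\tau$.

Lemma 1 at $u_*$ gives $\Gamma G_k^2\le\kappa^2+R(u_*)s_k$, with $R(u_*)>0$. In the first case, averaging over $k$ yields

$$(\Gamma-CL\gamma)\mathcal E_K\le(1+CL\gamma)\kappa^2+C\,\frac{F(\theta^0)-\inf F}{\gamma K}+CL\eta\sigma^2.$$

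In the second case, the right side gains $C(\mathcal E_K+\kappa^2+\sigma^2)/\sqrt\tau$. Rearranging proves both claims. ∎

**Proof of Theorem 2.** Put $X=-YQ'(u_*)/P'(u_*)\ge0$ and $\tilde p(u)=((u-1)\sqrt X,\ u\sqrt Y)$. Expansion gives

$$H(u):=XP(u)+YQ(u)=\Big(1-\frac uq\Big)\|\tilde p(0)\|^2+\frac uq\|\tilde p(q)\|^2-\beta^2\|\tilde p(u)\|^2.$$

By (6), $H'(u_*)=0$ and $H(u_*)=\Gamma Y$. The function $H(u)+\beta^2\|\tilde p(u)-\tilde p(u_*)\|^2$ is affine and has zero derivative at $u_*$, so it equals $\Gamma Y$ everywhere. Evaluating it at $0$ and $q$, with $v=\beta^2\tilde p(u_*)$, gives

$$D_v(\tilde p(0))=D_v(\tilde p(q))=\Gamma Y<\kappa^2.$$

Note that $v_2>0$. Keep $v$ fixed and increase $X$ slightly, so that $X>0$. By continuity and convexity, there is $\alpha>0$ such that $D_v(\tilde p(u))\le\kappa^2$ for all $u\in[0,q(1+\alpha)]$.

Take $T=1$. Choose a $1$-periodic Lipschitz function $\psi$ with values in $[0,1+\alpha]$ that has mean $1$ and vanishes near the integers. The functions $p_i=\tilde p(q\iota_i\psi)$ are Lipschitz and periodic, and their first coordinates have mean zero. Lemma 2 extends them to losses on $\mathbb R^2$.

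For small $\eta\tau$, the selected agents see the gradient $(-\sqrt X,0)$ throughout their local steps. Hence $\theta^k=(x_k,0)$ with $x_k=k\eta\tau\sqrt X$, and $G_k^2\ge Y\psi(x_k)^2$. Comparing Riemann sums with the integral gives

$$\liminf_{K\to\infty}\mathcal E_K\ge Y\int_0^1\psi^2-O(\eta\tau)\ge Y-O(\eta\tau),$$

where the implicit constant depends only on the instance. ∎

**Proof of Theorem 3.** Both (1) and (5) are preserved when $\beta$ increases, so assume $\delta\le1$. For $0<\varepsilon\le\frac14$, take

$$T=\frac1\varepsilon,\qquad\lambda=\varepsilon,\qquad\phi(x)=\alpha\min\{\varepsilon,(\operatorname{dist}(x,T\mathbb Z)-\varepsilon)_+\}, \tag{10}$$

where $\alpha=\min\{1+\delta,(1-3\varepsilon^2)^{-1}\}$. Then $\int_0^T\phi=\alpha(1-3\varepsilon^2)$. For any $2\le\beta^2\le4q$, these functions meet the hypotheses of Lemma 3, with

$$\omega=\varepsilon\big(3\varepsilon^2(1+\delta)-\delta\big)_+\le\varepsilon(6\varepsilon^2-\delta)_+. \tag{11}$$

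Choose $\varepsilon^2=\delta/16$, so that $\omega=0$ and $Z=\mathbb R$. On the axis, the agents of $S_j$ have gradient $(-\varepsilon,0)$ for $x\in[jT,(j+1)T+\varepsilon]$. One round moves them by $\varepsilon\eta'\tau\le\varepsilon$. Thus every global iterate stays on the axis and has $G_k^2\ge\varepsilon^2/2$. Rescaling proves the first claim.

Now let $m\le n/3$, so that $q^2/\beta^2\le q/2\le\frac34$. Put $\psi=\phi/\varepsilon$ and $N(u)=\|p(u)\|^2=1-2u+4\rho^2u^2$. The mean of the $p_i$ is $\bar p=\varepsilon p(\psi)$. For selected agents,

$$\beta^2N(\psi)-N(0)\ge\beta^2/2-1\ge q-1.$$

For idle agents,

$$\begin{aligned}\beta^2N(\psi)-N(q\psi)&=\beta^2-1-2(\beta^2-q)\psi+4(\beta^2-1)(1-q^2/\beta^2)\psi^2\\&\ge(\beta^2-1)(1+\psi^2)-2(\beta^2-q)\psi\ \ge\ q-1.\end{aligned}$$

The second coordinate of $\beta^2\bar p-p_i$ is nonnegative. So, for all $t\ge0$,

$$\beta^2\|\bar p+te_2\|^2-\|p_i+te_2\|^2\ge(q-1)\varepsilon^2+(\beta^2-1)t^2.$$

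By (7), passing to the actual gradients at a point with $|z|\le2$ changes the left side by at most $Ct(\varepsilon+t)/M$. A large enough $M=M(n,m)$ therefore gives (5) there. For $|z|\ge2$ the gradients coincide, so (5) holds as well. ∎

**Proof of Theorem 4.**

*Lower bound in (a).* For $\delta\le0$, use (10) with

$$\varepsilon^2=\tfrac1{16}\min\{K^{-1/3},(\delta^2K)^{-1}\},$$

reading the second entry as $+\infty$ if $\delta=0$. By (11), $K\omega^2\le72K\varepsilon^6+2K\varepsilon^2\delta^2\le1$.

Given the schedule, put $x_k=\varepsilon\sum_{j<k}\eta_j'$, and apply Lemma 3 with $Z=\{x_0,\dots,x_{K-1}\}$. By induction, the round-robin iterates are $(x_k,0)$. Hence $G_k^2\ge\varepsilon^2/2$ for all $k<K$, and rescaling gives the bound. For $\delta>0$, take the larger of the bound for $\delta=0$ and the bound of Theorem 3.

*Lower bound in (b).* Take $T=1$, $\varepsilon=1/(4K)$, $\phi(x)=\operatorname{dist}(x,\mathbb Z)$ and $\lambda=\max\{\varepsilon,\phi\}$. Then $\omega=\varepsilon^2$. Define $x_0=\frac12$ and $x_{k+1}=x_k+\eta'\lambda(x_k)$, where $\eta'\le\frac14$. Lemma 3 with $Z=\{x_0,\dots,x_{K-1}\}$ makes $(x_k,0)$ the round-robin iterates.

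Call the iterates in $[j+\frac12,j+\frac32)$ a pass. During a pass, the distance to $j+1$ first shrinks by a factor $1-\eta'$ per step. Crossing the $\varepsilon$-neighborhood of $j+1$ then takes at most $2/\eta'+1$ steps. Afterwards the distance grows by a factor $1+\eta'$ per step. A pass therefore has at most $C(\log K)/\eta'$ iterates.

Steps have length at most $\eta'/2$, so the first $\lfloor1/(2\eta')\rfloor$ iterates of each pass have $\lambda\ge\frac14$. These form a fraction at least $c/\log K$ of every initial portion of the pass. Hence $\mathcal E_K\ge c/\log K$, and we rescale.

*Upper bound in (a).* Rescale to $L=\Delta=1$. If $G_0=0$, all gradients vanish and the model never moves, so assume $G_0>0$. Use a constant step $\eta$, and put $A=\eta\sum_{k<K}G_k^2$. Smoothness and $\|g_i\|\le CG$ give

$$\eta\sum_{k<K}s_k\le1+C\eta A. \tag{12}$$

Apply Lemma 1 at $u=\frac12$, where $R=2q-1+q\delta\in[q,3q]$. It gives $s_k\ge c|\delta|G_k^2$ if $\delta<0$, and $s_k\ge-C\delta G_k^2$ if $\delta\ge0$.

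For $\delta<0$, take $\eta$ to be a small multiple of $|\delta|$. Then (12) gives $A\le C/|\delta|$, so $\mathcal E_K\le C/(\delta^2K)$.

For $0\le\delta\le\vartheta$ and $\eta\le\eta_0$, (12) gives

$$\vartheta\eta\sum_{k\text{ productive}}G_k^2\le1+C(\eta+\delta)A. \tag{13}$$

Let $y=\min_{k<K}G_k^2\le2$. Multiplying (8) by $y$ and using (13), we get $yA\le C+C(\eta+\delta)A$. Since $A\ge\eta Ky$, it follows that

$$y\le C\big((\eta K)^{-1/2}+\eta+\delta\big).$$

Taking $\eta=\eta_0K^{-1/3}$ gives $y\le C(K^{-1/3}+\delta)$. The bound for $\delta=0$ also covers $\delta<0$. For $\delta>\vartheta$, the bound $y\le2$ suffices.

*Upper bound in (b).* Keep the same normalization. Take $\eta=\eta_1K^{-1/3}$ with $\eta_1\le\eta_0$, and put $\varepsilon=K^{-1/12}$. Among the maximal intervals of $\{0,\dots,K-1\}$ on which $G_k^2\ge\varepsilon^2$, keep those that contain a round with $G_k^2\ge\varepsilon$. Outside the kept intervals, $G_k^2<\varepsilon$.

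Unless it is the whole horizon, a kept interval is adjacent to a round with $G_k^2<\varepsilon^2$. By the bound on $\log G_k$ in Lemma 4, its length is then at least $c(\log K)/\eta$. So there are at most $1+C\eta K/\log K$ kept intervals.

By (13), the total number $N$ of productive rounds in these intervals satisfies $\eta N\le C(1+\eta A)/\varepsilon^2$. Summing (8) over them gives

$$A\le\varepsilon\eta K+C\Big(1+\frac{\eta K}{\log K}\Big)+\frac{C(1+\eta A)}{\varepsilon^2}.$$

Since $\eta/\varepsilon^2\le\eta_1$, a small enough $\eta_1=\eta_1(n,m)$ lets us absorb the multiple of $A$ on the right. Therefore

$$\mathcal E_K=\frac A{\eta K}\le C\Big(K^{-1/12}+\frac1{\log K}+K^{-1/2}\Big)\le\frac C{\log K}.\qquad∎$$
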